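# Distribution-free safety certificates from the sample covariance of i.i.d. disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-definite program of Fochesato, Wang, Papachristodoulou and Goulart co-designs a quadratic control barrier function and a linear feedback from the disturbance covariance, and certifies a risk $\psi$ per time step. We ask what it certifies when it is given the second-moment matrix of $N$ i.i.d. samples from an unknown law on $\mathbb R^d$. For symmetric laws we prove that, with confidence $1-\eta$, every feasible point keeps its joint-in-time guarantee once $\psi$ is replaced by
$$(\sqrt\psi+\sqrt\varepsilon)^2,\qquad \varepsilon=\frac{d+\sqrt{2dL}+L}{N},\qquad L=\log\frac3\eta .$$
No moment or tail assumption is needed. For arbitrary laws the bound acquires a bias term that is computable from the data. The correction scales with $d$, although a quadratic form has order $d^2$ parameters. As a bound over all feasible points, it is asymptotically attained when $d/N$ tends to a constant and the corrected risk is below the contraction margin. The main tool is a distribution-free lower bound for sample second-moment matrices, whose leading constant matches the Marchenko–Pastur edge.

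## 1 Introduction

A probabilistic safety certificate is only as reliable as its disturbance model. Quadratic control barrier functions (CBFs) are attractive because they need little from this model. For a linear system with zero-mean additive noise, Fochesato et al. [1] obtain the barrier and the controller from one semi-definite program (SDP), in which the noise appears only through its covariance. One of their reasons for choosing quadratic barriers is that moments often have to be estimated from data.

Suppose, then, that the designer substitutes a sample covariance and solves the same program. Two things can go wrong. Rare disturbances may be missing from the data, so the true covariance may be arbitrarily larger than the estimate. In addition, the ellipsoid is chosen after the data are seen, so it may be thin in exactly those directions where the noise was underestimated.

The first effect prevents any distribution-free confidence bound on the covariance. We show that it does not prevent a confidence bound on safety, and we determine the combined cost of the two effects.

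### 1.1 Related works

Martingale safety bounds go back to Kushner [2] and underlie the barrier methods of [1,3,4]. Uncertain moments are usually handled through an ambiguity set [5,6], and [1, Section 4.2] uses a Gelbrich ball of given radius. Calibrating such a set requires prior information on the support or the tails, for the reason identified by Bahadur and Savage [7].

Distribution-free barrier certificates have been obtained from the scenario approach [8] by Mathiesen et al. [9], and from VC and scenario bounds by Wu et al. [10]. Their sample sizes depend on the number of parameters or the complexity of the barrier class. For general quadratic forms in $d$ variables this is of order $d^2$, an order that also appears in the learning of confidence ellipsoids [11]. A fixed design can be validated on fresh data at a cost independent of $d$, but this does not say how many samples make the design valid in the first place.

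The closest probability inequality is the empirical Chebyshev inequality of Stellato, Van Parys and Goulart [12], which extends [13]. It treats the ellipsoids shaped by the sample covariance and holds on average over the data. Transferring it by inclusion to the ellipsoid of a CBF gives a one-step risk of about $d\psi+d/N$. The factor $d$ in front of $\psi$ remains as $N\to\infty$.

Finally, lower bounds for sample covariance matrices with $N$ of order $d$ are known under moment or small-ball assumptions [14–17]. For arbitrary matrices, Cohen et al. [18] show that uniform row sampling approximates a reweighted matrix, with a logarithmic oversampling factor. Theorem 3.1 below is a one-sided statement of this kind with no logarithm in $d$ and with the optimal leading constant. We are not aware of an earlier such bound.

### 1.2 Contributions and Outline

Section 2 states the problem. Section 3 contains three results.

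1. For every law, the sample second moment dominates the true one after a reweighting of squared Hellinger cost at most $\varepsilon$, with high probability. This gives an empirical Chebyshev inequality for all centred ellipsoids at once.
2. Every feasible point of the sample-based SDP is a safety certificate with corrected risk $(\sqrt\psi+\sqrt\varepsilon)^2$, up to an explicit bias term when the law is not symmetric.
3. The correction is asymptotically exact over feasible points, in the regime of Proposition 3.5. Moreover, in the worst case any method that returns a centred ellipsoid needs order $d/\psi$ samples to come within a fixed factor of the known-covariance guarantee.

Section 4 treats safety filters, heavy tails, higher-order barriers and the smallest sample eigenvalue. Section 5 evaluates the bound and Section 6 concludes.

### 1.3 Notation and Basic Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\succeq$ for the semi-definite order. A law is *symmetric* if it is invariant under $w\mapsto-w$. We use two classical facts.

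**Lemma 1.1 ([19]).** If $K$ is Poisson with integer mean $N$, then $\Pr(K\le N)\ge1/2$.

**Lemma 1.2 (Marchenko–Pastur [20]).** Let $g_1,\dots,g_M$ be i.i.d. $\mathcal N(0,I_d)$, and let $d\to\infty$ with $d/M\to c\in(0,1)$. The empirical eigenvalue distribution of $\frac1M\sum_i g_ig_i^\top$ converges weakly, in probability, to a law with support $[(1-\sqrt c)^2,(1+\sqrt c)^2]$.

## 2 Problem setup

Consider
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_t\in\mathbb R^n,\quad w_t\in\mathbb R^d. \tag{1}$$

**Assumption 2.1 (Disturbance model).** The disturbances $w_0,w_1,\dots$ and the data $\hat w_1,\dots,\hat w_N$ are independent, with a common unknown Borel probability law $\mu$ on $\mathbb R^d$.

This assumption is in force throughout. The designer knows
$$\hat m=\frac1N\sum_{i=1}^N\hat w_i,\qquad \hat\Sigma=\frac1N\sum_{i=1}^N\hat w_i\hat w_i^\top .$$
As in [1], the second moment is not centred. For a confidence parameter $\eta\in(0,1)$, set
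$$L=\log\frac3\eta,\qquad \varepsilon=\frac{d+\sqrt{2dL}+L}{N}. \tag{2}$$

### 2.1 Safety description

The safe set is a bounded polytope $\mathcal S=\{x:a_j^\top x+1\ge0,\ j=1,\dots,q\}$. The initial set is $\mathcal I=\{x:1-x^\top Rx\ge\sigma\}$, with $R\succ0$ and $\sigma\in(0,1)$. Following [1], let
$$V(x)=x^\top\Omega^{-1}x,\qquad b=1-V,\qquad \mathcal B=\{b\ge0\},\qquad u(x)=Y\Omega^{-1}x .$$
Given the data, $\Pr_{\rm exit}(T,x_0)$ denotes the probability that $x_t\notin\mathcal B$ for some $t\le T$. When $\mathcal B\subseteq\mathcal S$, it bounds the probability of leaving $\mathcal S$.

The next lemma is Kushner's bound [2], written for the truncated barrier.

**Lemma 2.2.** Let $\beta\le1$, $\psi\ge0$ and $x_0\in\mathcal B$. Suppose that, whenever $x_0,\dots,x_t\in\mathcal B$,
$$\mathbb E[\min\{1,V(x_{t+1})\}\mid\mathcal F_t]\le(1-\beta)V(x_t)+\psi,$$
where $\mathcal F_t$ is the information available at time $t$. Then $\Pr_{\rm exit}(T,x_0)\le\alpha_T(\beta,\psi)$, where
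$$\alpha_T(\beta,\psi)=\begin{cases}1-b(x_0)(1-\psi)^T,&\psi\le\beta,\\[2pt] V(x_0)(1-\beta)^T+\psi\sum_{i=0}^{T-1}(1-\beta)^i,&\psi>\beta.\end{cases}$$

### 2.2 Problem formulation

For $\beta\in(0,1)$ and $\psi>0$, the finite-horizon program of [1] with $\hat\Sigma$ in place of the covariance is
$$
\begin{aligned}
\max_{\Omega\succ0,\,Y,\,X}\quad&\log\det\Omega\\
\text{s.t.}\quad&\begin{bmatrix}(1-\beta)\Omega&(A\Omega+BY)^\top\\ A\Omega+BY&\Omega\end{bmatrix}\succeq0,\\
&\begin{bmatrix}X&\hat\Sigma^{1/2}D^\top\\ D\hat\Sigma^{1/2}&\Omega\end{bmatrix}\succeq0,\qquad \operatorname{Tr}X\le\psi,\\
&\begin{bmatrix}R&I\\I&\Omega\end{bmatrix}\succeq0,\qquad a_j^\top\Omega a_j\le1,\quad j=1,\dots,q .
\end{aligned}\tag{3}
$$
Every feasible point has $\mathcal B\subseteq\mathcal S$ and $b\ge\sigma$ on $\mathcal I$. By Schur complements it also satisfies
$$V(Ax+Bu(x))\le(1-\beta)V(x),\qquad \operatorname{Tr}(G\hat\Sigma G^\top)\le\psi,\qquad G:=\Omega^{-1/2}D. \tag{4}$$
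Two constraints are written in the form that the martingale argument requires. The versions printed in [1] bound the largest eigenvalue instead of the trace, and give $b\ge0$ on $\mathcal I$ instead of $b\ge\sigma$.

If $\mu$ had mean zero and covariance $\hat\Sigma$, Lemma 2.2 would give the bound $\alpha_T(\beta,\psi)$ of [1].

**Problem.** Bound $\Pr_{\rm exit}$ from the data, with confidence $1-\eta$, simultaneously for all feasible points of (3).

Covering all feasible points allows the designer to tune $\beta$ and $\psi$, add input constraints, or change the objective after seeing the data.

**Example 1 (No ambiguity radius is valid).** Let $\mu$ put mass $1-p$ at the origin and $p/2$ at each of $\pm Mv$, where $|v|=1$ and $Dv\ne0$. With probability $(1-p)^N$ all samples vanish, while the Gelbrich distance between $\hat\Sigma=0$ and the true covariance is $M\sqrt p$. Taking $p$ small and then $M$ large defeats any finite radius computed from the data.

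For large $M$, the one-step exit probability from the origin equals $p$. Hence a valid one-step risk bound for these data must be at least $1-\eta^{1/N}\approx\log(1/\eta)/N$. This accounts for the last term in (2). $\square$

## 3 Certificates from the sample covariance

Proofs are collected in the Appendix.

### 3.1 A distribution-free bound on the second moment

Define
$$\ell(Q)=\int\frac{w^\top Qw}{1+w^\top Qw}\,d\mu(w),\qquad Z=N\sup_{Q\succeq0}\big\{\ell(Q)-\operatorname{Tr}(Q\hat\Sigma)\big\}.$$
Thus $Z/N$ is the largest amount by which the saturated true mean of a nonnegative quadratic form exceeds its sample mean.

**Theorem 3.1.** For every law $\mu$ on $\mathbb R^d$ and every $N\ge1$,
$$\mathbb E\,e^{\lambda Z}\le2(1-\lambda)^{-d},\qquad 0<\lambda<1. \tag{5}$$
In particular, $Z\le N\varepsilon$ with probability at least $1-2\eta/3$. On this event there is an even Borel function $k:\mathbb R^d\to[0,1]$, depending on $\mu$ and the data, such that
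$$\int k^2\,ww^\top d\mu\preceq\hat\Sigma,\qquad \int(1-k)^2\,d\mu\le\varepsilon. \tag{6}$$

Up to the factor 2, the right-hand side of (5) is the moment generating function of a sum of $d$ independent standard exponential variables. The second integral in (6) is the squared Hellinger distance between $\mu$ and $k^2\mu$. The designer never needs to compute $k$.

**Corollary 3.2 (Uniform empirical Chebyshev inequality).** On the event $Z\le N\varepsilon$, every $P\succeq0$ satisfies
$$\mu\{w^\top Pw\ge1\}\le\int\min\{1,w^\top Pw\}\,d\mu\le\Big(\sqrt{\operatorname{Tr}(P\hat\Sigma)}+\sqrt\varepsilon\Big)^2 .$$

### 3.2 Finite-horizon safety

Define the corrected risk and the bias
$$\psi_N=(\sqrt\psi+\sqrt\varepsilon)^2,\qquad \zeta=|G\hat m|+2\psi_N .$$

**Theorem 3.3.** With probability at least $1-\eta$ over the data, the following hold simultaneously for all $\beta\in(0,1)$, all $\psi>0$, all feasible points of (3), all $x_0\in\mathcal B$ and all $T$.

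1. If $\mu$ is symmetric, then
$$\Pr\nolimits_{\rm exit}(T,x_0)\le\alpha_T(\beta,\psi_N).$$
2. For arbitrary $\mu$ and every $\kappa>0$,
$$\Pr\nolimits_{\rm exit}(T,x_0)\le\alpha_T\big(\beta-\kappa,\ \psi_N+\zeta^2/\kappa\big).$$

The program itself is unchanged, and only the risk attached to its solution is corrected. In the second bound, the choice $\kappa=\beta/2$ adds at most $(4|G\hat m|^2+16\psi_N^2)/\beta$ to the risk per step. For slowly contracting systems, the following form does not involve $\beta$.

**Corollary 3.4.** Let $\mu$ be arbitrary. On the event of Theorem 3.3, if the data satisfy
$$\hat m\hat m^\top\preceq16\,\varepsilon\,\hat\Sigma, \tag{7}$$
then every feasible point of (3) satisfies
$$\Pr\nolimits_{\rm exit}(T,0)\le T\psi_N\,e^{6\sqrt{T\psi_N}}.$$

Condition (7) is a Hotelling-type check that the sample mean is compatible with zero. It does not involve the design.

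For a target $\alpha\in(0,1)$, take $\psi=\alpha/(4T)$ and
$$N\ge\frac{4T}{\alpha}\big(d+\sqrt{2dL}+L\big).$$
Then $T\psi_N\le\alpha$. With confidence $1-\eta$, the exit probability from the origin is at most $\alpha$ for symmetric laws, and at most $\alpha e^{6\sqrt\alpha}$ for arbitrary laws whenever (7) holds.

### 3.3 Optimality

The cross term $2\sqrt{\psi\varepsilon}$ in $\psi_N$ cannot be removed, and the coefficient of $d$ in (2) cannot be lowered.

**Proposition 3.5.** Fix $\beta\in(0,1)$, $T\ge1$ and $\psi,\gamma>0$ with $(\sqrt\psi+\sqrt\gamma)^2<1$. Let $d\to\infty$ with $d/N\to\gamma$, and let $\mu=(1-p)\delta_0+p\,\mathcal N(0,I_d)$ for a fixed $p$. There are instances of (3) with $n=2d$ for which the following hold with probability tending to one, starting from $x_0=0$.

1. If $\gamma<p<(\sqrt\psi+\sqrt\gamma)^2$, some feasible point has $\Pr_{\rm exit}(T,0)\ge1-(1-p)^T-o(1)$.
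2. If $\gamma<p<(\sqrt{(1-\beta)\psi}+\sqrt\gamma)^2$, the closed loop of some feasible point leaves $\mathcal S$ itself within $T$ steps with probability at least $1-(1-p)^{T-1}-o(1)$.

For fixed $\eta$ we have $\psi_N\to(\sqrt\psi+\sqrt\gamma)^2$. If this limit is below $\beta$, letting $p$ increase to it shows that the bound $1-(1-\psi_N)^T$ of Theorem 3.3(1) is asymptotically exact. The proposition concerns feasible points. We do not claim that the log-determinant maximizer attains this constant.

The order of the sample size, however, cannot be improved by any selection rule.

**Proposition 3.6.** Let $r,s,N$ be positive integers with $r\le2N$. Put $d=rs$ and $\psi^\star=2d/(s^2N)$. There is a system with a safe set $\mathcal S$ that has the following property. For every rule mapping $N$ samples to a centred ellipsoid $\mathcal B\subseteq\mathcal S$, there is a symmetric, finitely supported $\mu$ such that:

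1. program (3) with the true covariance is feasible at level $\psi^\star$;
2. the one-step exit probability from $\mathcal B$, averaged over the data, is at least $s\psi^\star/16$.

Taking $s$ to be a large constant shows that order $d/\psi^\star$ samples are needed to come within any fixed factor of the known-covariance guarantee. Conversely, by Markov's inequality, a design feasible for the true covariance at level $\psi^\star$ remains feasible in (3) with probability at least $1-\psi^\star/\psi$. For symmetric laws and a fixed success probability, Theorem 3.3 therefore matches this order.

## 4 Extensions

### 4.1 Safety filters

The proof of Theorem 3.3 uses the controller only through the first inequality in (4). The theorem therefore holds for every causal input satisfying
$$V(Ax_t+Bu_t)\le(1-\beta)V(x_t).$$
This includes the filter that projects an arbitrary nominal input onto this convex constraint. The nominal controller may have been trained on the same data.

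### 4.2 Dealing with heavy tails

One very large sample can make (3) infeasible. Suppose that $\mathcal S$ lies in the ball of radius $\rho$, and replace each sample by
$$\bar w=w\min\{1,\,2\rho/|Dw|\}.$$
Since $V(x)\ge|x|^2/\rho^2$, we have $\min\{1,V(z+Dw)\}=\min\{1,V(z+D\bar w)\}$ for all $z\in\mathcal B$. The hypothesis of Lemma 2.2 is thus the same for the original and the clipped law. Clipping also preserves symmetry. Theorem 3.3 therefore holds with $\hat m$ and $\hat\Sigma$ computed from the clipped data.

### 4.3 Higher-order barriers and nonlinear systems

Consider $x_{t+1}=f(x_t,u(x_t),w_t)$ and a nonnegative function $V$, with all maps measurable. Let $b=1-V$ and $\mathcal B=\{V\le1\}$. Fix a Borel feature map $\phi:\mathbb R^d\to\mathbb R^{d_\phi}$ before seeing the data, and let $\varepsilon_\phi$ be (2) with $d_\phi$ in place of $d$.

**Proposition 4.1.** With probability at least $1-\eta$, the following holds for all $f,u,V$, all $\beta\le1$ and all $\psi\ge0$. Suppose that for each $x\in\mathcal B$ there is $Q_x\succeq0$ with $V(f(x,u(x),w))=\phi(w)^\top Q_x\phi(w)$ for all $w$, and that
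$$\frac1N\sum_{i=1}^NV(f(x,u(x),\hat w_i))\le(1-\beta)V(x)+\psi .$$
Then, for all $x_0\in\mathcal B$, all $T$ and all $\theta\in(0,1)$,
$$\Pr\nolimits_{\rm exit}(T,x_0)\le\alpha_T\Big(\frac{\beta-\theta}{1-\theta},\ \frac{\psi}{1-\theta}+\frac{\varepsilon_\phi}{\theta}\Big).$$

If $f$ is affine in $w$ and $V$ is a sum of squares of degree $2r$, one can take $d_\phi=\binom{d+r}{r}$. This number depends neither on the state dimension nor on the complexity of the controller.

### 4.4 The smallest sample eigenvalue

**Proposition 4.2.** Suppose that $\Sigma=\int ww^\top d\mu$ exists and that $\int(v^\top w)^4d\mu\le\mathsf h^2(v^\top\Sigma v)^2$ for all $v$, where $\mathsf h\sqrt\varepsilon\le1$. Then, with probability at least $1-\eta$,
$$\hat\Sigma\succeq(1-\mathsf h\sqrt\varepsilon)^2\,\Sigma .$$

Under the same moment assumption, [15, Theorem 3.1] gives the factor $1-7\mathsf h\sqrt{(d+2\log(2/\eta))/N}$. Proposition 4.2 has leading constant 2 in place of 7.

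## 5 Numerical example

We evaluate Theorem 3.3(1) for a symmetric law with $x_0=0$, $T=100$, $\beta=0.1$, $\psi=10^{-4}$, $N=10^6$ and $\eta=10^{-6}$. The entries are values of the formula and involve no simulation. With a known covariance the bound would be $1.0\%$.

| $d$ | $N\varepsilon$ | $\psi_N$ | Bound on $\Pr_{\rm exit}$ |
|---|---|---|---|
| 2 | 24.6 | $2.24\cdot10^{-4}$ | 2.3% |
| 20 | 59.3 | $3.14\cdot10^{-4}$ | 3.1% |
| 200 | 292.2 | $7.35\cdot10^{-4}$ | 7.1% |

With the parameter count $d(d+1)/2$ in place of $d$, the last entry would exceed $90\%$.

## 6 Conclusions

The co-design program of [1] can be run on a sample second-moment matrix with no prior bound on the tails of the i.i.d. disturbance. For symmetric laws, the price is to add about $\sqrt{d/N}$ to the square root of the risk per step, and this price is asymptotically exact over feasible points. Other laws incur an explicit bias term. We have not determined the best constant in that term, or the best correction for the log-determinant maximizer alone. Dependent data also remain to be treated.

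## References

[1] M. Fochesato, H. Wang, A. Papachristodoulou, P. Goulart. Synthesis of safety certificates for discrete-time uncertain systems via convex optimization. arXiv:2505.08559, 2025.

[2] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[3] S. Prajna, A. Jadbabaie, G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automat. Control* 52, 2007.

[4] R. K. Cosner, P. Culbertson, A. J. Taylor, A. D. Ames. Robust safety under stochastic uncertainty with discrete-time control barrier functions. arXiv:2302.07469, 2023.

[5] E. Delage, Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* 58, 2010.

[6] V. A. Nguyen, S. Shafiee, D. Filipović, D. Kuhn. Mean-covariance robust risk measurement. arXiv:2112.09959, 2021.

[7] R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.

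[8] M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[9] F. B. Mathiesen, L. Romao, S. C. Calvert, A. Abate, L. Laurenti. Inner approximations of stochastic programs for data-driven stochastic barrier function design. arXiv:2304.04505, 2023.

[10] T. Wu, D. Wagner, C.-H. L. Ong, B. Xue. PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions. arXiv:2603.01918, 2026.

[11] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[12] B. Stellato, B. P. G. Van Parys, P. J. Goulart. Multivariate Chebyshev inequality with estimated mean and variance. *Amer. Statist.* 71, 2017.

[13] J. G. Saw, M. C. K. Yang, T. C. Mo. Chebyshev inequality with estimated mean and variance. *Amer. Statist.* 38, 1984.

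[14] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.

[15] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[16] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* 19, 2014.

[17] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *Proc. ITCS*, 2015.

[19] H. Teicher. An inequality on Poisson probabilities. *Ann. Math. Statist.* 26, 1955.

[20] V. A. Marchenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.

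[21] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[22] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[23] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[24] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* 31, 2003.

[25] D. Hsu, S. M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

## Appendix A: Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.2

Let $v_t=V(x_t)$ before the first exit from $\mathcal B$, and $v_t=1$ from that time on. Then $\Pr_{\rm exit}(T,x_0)\le\mathbb Ev_T$.

If $\psi\le\beta$, then $\mathbb E[v_{t+1}\mid\mathcal F_t]\le(1-\psi)v_t+\psi$, both before and after the exit. If $\psi>\beta$, the same holds with $1-\beta$ in place of $1-\psi$. Iterating gives the two formulas. The argument uses only that $V\ge0$ and $\mathcal B=\{V\le1\}$. $\blacksquare$

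### A.2 Proof of Theorem 3.1

The proof follows a matrix potential through rank-one updates, as in the barrier method of [21,14]. It compares the sample with a random subsample, in the spirit of [22], and ends with the standard duality-gap estimate along a central path [23, Chapter 11].

The function $\ell$ is concave and continuous on $Q\succeq0$, with values in $[0,1]$. On $Q\succ0$ it is differentiable, with
$$\nabla\ell(Q)=\int\frac{ww^\top}{(1+w^\top Qw)^2}\,d\mu .$$
The integrand is bounded, locally uniformly in $Q\succ0$, so no moments are needed.

For $c\ge0$ and $W\succ0$ define
$$F(c,W)=\max_{Q\succ0}\{c\,\ell(Q)-\operatorname{Tr}(QW)+\log\det Q\}.$$
The objective is strictly concave and tends to $-\infty$ at the boundary of the cone and at infinity. The maximizer $Q(c,W)$ is therefore unique and continuous in $(c,W)$. By Danskin's theorem, $F$ is continuously differentiable and $\partial_cF=\ell(Q(c,W))$.

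At $Q=Q(c,W)$, stationarity reads
$$c\nabla\ell(Q)-W=-Q^{-1}. \tag{8}$$
Concavity then gives, for all $Q'\succeq0$,
$$c\,\ell(Q')-\operatorname{Tr}(Q'W)\le c\,\ell(Q)-\operatorname{Tr}(QW)+d-\operatorname{Tr}(Q^{-1}Q'). \tag{9}$$

**Step 1: rank-one updates.** We claim that, for every real $t$ with $W+tww^\top\succ0$,
$$e^{-F(c,W+tww^\top)}\ge e^{-F(c,W)}\,(1+t\,w^\top Qw),\qquad Q=Q(c,W). \tag{10}$$
This is trivial if $1+t\,w^\top Qw\le0$. Otherwise $H=Q^{-1}+tww^\top\succ0$. Add $\log\det Q'-t\,w^\top Q'w$ to both sides of (9) and maximize over $Q'\succ0$. Since
$$\max_{Q'\succ0}\{d-\operatorname{Tr}(HQ')+\log\det Q'\}=-\log\det H=\log\det Q-\log(1+t\,w^\top Qw),$$
we obtain $F(c,W+tww^\top)\le F(c,W)-\log(1+t\,w^\top Qw)$, which is (10).

Inequality (10) supplies a supporting line at every base point. Hence $e^{-F(c,\cdot)}$ is convex along each direction $ww^\top$.

**Step 2: a supermartingale.** Extend the data to an infinite i.i.d. sequence. Independently, let $K$ be Poisson with mean $N$, and let $\tau_1,\tau_2,\dots$ be i.i.d. uniform on $[0,N]$. The points $(\tau_i,\hat w_i)_{i\le K}$ form a Poisson process with intensity $dc\otimes\mu$. Fix $\delta>0$ and, for $c\in[0,N]$, put
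$$W_c=\sum_{i\le K}\mathbf 1\{\tau_i\le c\}\,\hat w_i\hat w_i^\top,\qquad Q_c=Q(c,\delta I+W_c),\qquad M_c=e^{F(c,\,\delta I+W_c)} .$$
The process $M$ is positive and bounded by $e^{F(N,\delta I)}$. Between arrivals, $dM_c/dc=M_c\,\ell(Q_c)$. At an arrival with mark $w$, inequality (10) with $t=1$ gives
$$M_c-M_{c-}\le-M_{c-}\,\frac{w^\top Q_{c-}w}{1+w^\top Q_{c-}w}.$$
The $\mu$-integral of the right-hand side is $-M_{c-}\ell(Q_{c-})$, which cancels the drift. By the compensation formula, $M$ is a supermartingale for the natural filtration of the point process. Consequently,
$$\mathbb E\big[M_N/M_{(1-\lambda)N}\big]\le1. \tag{11}$$

**Step 3: averaging over the subsample.** Condition on $K$ and on all the $\hat w_i$. This fixes $W_N$ and $M_N$. The indicators $\mathbf 1\{\tau_i\le(1-\lambda)N\}$ remain independent, with mean $1-\lambda$.

By Step 1, $1/M_{(1-\lambda)N}$ is a separately convex function of these indicators. Applying Jensen's inequality to one indicator at a time gives
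$$\mathbb E\big[1/M_{(1-\lambda)N}\,\big|\,K,(\hat w_i)\big]\ge e^{-f(1-\lambda)},\qquad f(s):=F(sN,\ \delta I+sW_N).$$
Since $M_N=e^{f(1)}$, inequality (11) yields
$$\mathbb E\,e^{f(1)-f(1-\lambda)}\le1. \tag{12}$$

**Step 4: the central path.** Let $J(Q)=N\ell(Q)-\operatorname{Tr}(QW_N)$ and $Z'=\sup_{Q\succeq0}J(Q)$. Then
$$f(s)=\max_{Q\succ0}\{sJ(Q)-\delta\operatorname{Tr}Q+\log\det Q\},$$
and $f'(s)$ is the value of $J$ at the maximizer. Apply (9) with $c=sN$ and $W=\delta I+sW_N$, and drop two nonpositive terms on the right. For every $Q'\succeq0$ we get
$$sJ(Q')-\delta\operatorname{Tr}Q'\le sf'(s)+d .$$
Divide by $s$ and integrate over $[1-\lambda,1]$:
$$f(1)-f(1-\lambda)\ge\lambda J(Q')+(d+\delta\operatorname{Tr}Q')\log(1-\lambda).$$
Let $\delta\to0$ along a sequence, and then take the supremum over $Q'$. The lower limit of the left-hand side is at least $\lambda Z'+d\log(1-\lambda)$. Fatou's lemma and (12) give
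$$\mathbb E\,e^{\lambda Z'}\le(1-\lambda)^{-d}.$$

**Step 5: fixed sample size.** If $K\le N$, then $W_N\preceq N\hat\Sigma$, and so $Z\le Z'$. Since $K$ is independent of $Z$,
$$\Pr(K\le N)\,\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\lambda Z'}.$$
Lemma 1.1 now gives (5).

Put $a=\sqrt{2L/d}$ and $z=N\varepsilon=d(1+a+a^2/2)$. Since $\log(1+a+a^2/2)\le a$, Markov's inequality with $\lambda=1-d/z$ gives
$$\Pr(Z>z)\le2e^{-(z-d-d\log(z/d))}\le2e^{-da^2/2}=2\eta/3 .$$

**Step 6: the reweighting.** Suppose that $Z\le N\varepsilon$. For $s>0$, let $Q=Q(s,I+s\hat\Sigma)$ and $k(w)=1/(1+w^\top Qw)$. By (8),
$$\int k^2ww^\top d\mu=\hat\Sigma+\frac{I-Q^{-1}}s\preceq\hat\Sigma+\frac Is .$$
Using the identity $(1-k)^2=(1-k)-k^2\,w^\top Qw$, we also get
$$\int(1-k)^2d\mu=\ell(Q)-\operatorname{Tr}(Q\hat\Sigma)+\frac{d-\operatorname{Tr}Q}{s}\le\varepsilon+\frac ds .$$
Let $\mathcal K_s\subset L^2(\mu)$ consist of the classes of even $[0,1]$-valued functions that satisfy these two upper bounds. It is nonempty, convex and bounded. It is closed, by passing to an almost everywhere convergent subsequence and applying Fatou's lemma. It is therefore weakly compact. The sets $\mathcal K_s$ decrease as $s$ grows, so they have a common element, and this element satisfies (6). $\blacksquare$

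### A.3 Proof of Corollary 3.2

Pointwise, $\min\{1,|P^{1/2}w|\}\le k\,|P^{1/2}w|+(1-k)$. Take $L^2(\mu)$ norms and apply (6). $\blacksquare$

### A.4 Proof of Theorem 3.3

**Step 1: an event that controls the mean.** We use ghost-sample symmetrization, as in [24], and Gaussian linearization, as in [25]. Let $w_1',\dots,w_N'$ be an independent copy of the data. Put $\Delta_i=\hat w_i-w_i'$ and
$$\chi=\sup_{v\in\mathbb R^d}\sum_{i=1}^N\big[2v^\top\Delta_i-(v^\top\Delta_i)^2\big]=|\Pi\mathbf 1|^2 .$$
Here $\Pi$ is the orthogonal projector onto the column space of the $N\times d$ matrix with rows $\Delta_i^\top$.

The $\Delta_i$ are independent and symmetric. Hence $\chi$ has the law of $|\Pi\omega|^2$, where $\omega$ is an independent vector of uniform signs. With $g\sim\mathcal N(0,I_N)$ and $\cosh t\le e^{t^2/2}$,
$$\mathbb Ee^{2\chi/5}=\mathbb Ee^{\sqrt{4/5}\,g^\top\Pi\omega}\le\mathbb Ee^{(2/5)|\Pi g|^2}\le5^{d/2}\le e^d .$$
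By Markov's inequality, with probability at least $1-\eta/3$ the data satisfy
$$\mathbb E[e^{2\chi/5}\mid\hat w_1,\dots,\hat w_N]\le e^{d+L}\le e^{N\varepsilon}. \tag{13}$$
From now on, fix data for which both (13) and $Z\le N\varepsilon$ hold. This event has probability at least $1-\eta$ and does not depend on the design.

**Step 2: the drift.** Take any $\psi>0$ and any $G$ with $\operatorname{Tr}(G\hat\Sigma G^\top)\le\psi$. Let $\theta=\sqrt{\varepsilon/\psi_N}\in(0,1)$, so that
$$\varepsilon=\theta^2\psi_N,\qquad \psi=(1-\theta)^2\psi_N .$$
With $k$ as in (6), put $h=\min\{1,k^2/(1-\theta)\}$. The Cauchy–Schwarz inequality gives $1\le k^2/(1-\theta)+(1-k)^2/\theta$, and hence $1-h\le(1-k)^2/\theta$. Therefore
$$p:=\int(1-h)\,d\mu\le\theta\psi_N,\qquad \int h\,|Gw|^2d\mu\le(1-\theta)\psi_N. \tag{14}$$
The vector $m_h=\int hw\,d\mu$ is well defined, because $\int h|w|^2d\mu<\infty$. For any $y\in\mathbb R^n$, integrate the inequality $\min\{1,|y+Gw|^2\}\le(1-h)+h\,|y+Gw|^2$ to obtain
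$$\int\min\{1,|y+Gw|^2\}\,d\mu\le|y|^2+2y^\top Gm_h+\psi_N. \tag{15}$$
Take $y=\Omega^{-1/2}(Ax_t+Bu_t)$. The left-hand side of (15) is then $\mathbb E[\min\{1,V(x_{t+1})\}\mid\mathcal F_t]$, and $|y|^2\le(1-\beta)V(x_t)$ by (4).

If $\mu$ is symmetric, then $m_h=0$ because $h$ is even. Lemma 2.2 proves part 1.

**Step 3: the bias.** We show that $|Gm_h|\le\zeta$ for every $\mu$. If $p=1$, then $m_h=0$. Otherwise, let $\nu=h\mu/(1-p)$, a probability law with mean $m_\nu=m_h/(1-p)$.

Write $\mathbb E_\nu$ for expectation with the ghost sample drawn from $\nu$. Since $\mu\ge(1-p)\nu$, inequality (13) and Jensen's inequality give
$$e^{N\varepsilon}\ge(1-p)^N\exp\big(\tfrac25\mathbb E_\nu\chi\big).$$
Equivalently,
$$\frac{\mathbb E_\nu\chi}N\le c:=\frac52\Big(\varepsilon+\log\frac1{1-p}\Big).$$
Put $\xi=\hat m-m_\nu$ and $\Gamma=\frac1N\sum_i\mathbb E_\nu\Delta_i\Delta_i^\top$. The definition of $\chi$ implies that $2v^\top\xi-v^\top\Gamma v\le c$ for all $v$. Optimizing over scalar multiples of $v$ gives $\xi\xi^\top\preceq c\,\Gamma$.

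By Minkowski's inequality and (14),
$$\operatorname{Tr}(G\Gamma G^\top)\le\left(\sqrt\psi+\sqrt{\frac{(1-\theta)\psi_N}{1-p}}\right)^2\le\frac{4(1-\theta)\psi_N}{1-p}.$$
Since $(1-p)\log\frac1{1-p}\le p$, we also have
$$(1-p)c\le\tfrac52(\varepsilon+p)\le\tfrac52\,\theta(1+\theta)\psi_N .$$
Multiplying these bounds and using $\theta(1-\theta^2)\le2/(3\sqrt3)<2/5$, we find
$$(1-p)^2|G\xi|^2\le10\,\theta(1-\theta^2)\,\psi_N^2\le4\psi_N^2 .$$
As $m_h=(1-p)(\hat m-\xi)$, it follows that $|Gm_h|\le|G\hat m|+2\psi_N=\zeta$.

Finally, $|y|^2\le V(x_t)$ gives $2y^\top Gm_h\le\kappa V(x_t)+\zeta^2/\kappa$. Substituting this in (15) and applying Lemma 2.2 proves part 2. $\blacksquare$

### A.5 Proof of Corollary 3.4

By (7) and (4), $|G\hat m|^2\le16\varepsilon\psi\le\psi_N^2$. Thus $\zeta\le3\psi_N$. Put $a=T\psi_N$ and $\kappa=3\sqrt a/T$. Then
$$\psi':=\psi_N+\zeta^2/\kappa\le\psi_N(1+3\sqrt a).$$
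For $x_0=0$, both branches of $\alpha_T(\beta-\kappa,\psi')$ are at most $T\psi'(1+\kappa)^T$. This is at most $a(1+3\sqrt a)e^{3\sqrt a}\le ae^{6\sqrt a}$. $\blacksquare$

### A.6 Proof of Proposition 3.5

Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$ and take
$$x'_{t+1}=w_t,\qquad x''_{t+1}=u_t,\qquad R=I,\qquad \mathcal S=[-d,d]^d\times\mathcal P,$$
where $\mathcal P$ is a polytope between the centred balls of radii $1$ and $1+1/d$.

Let $c=1$ in part 1 and $c=1-\beta$ in part 2. The hypothesis on $p$ allows us to fix $s$ and $s'$ with
$$(\sqrt p-\sqrt\gamma)^2<s<cs',\qquad s'<\psi .$$
The fraction of nonzero samples tends to $p$. By Lemma 1.2, the limiting eigenvalue distribution of $\hat\Sigma$ has lower edge $(\sqrt p-\sqrt\gamma)^2$. The number $j$ of eigenvalues below $s$ therefore tends to infinity in probability. Let $\Pi$ project onto their eigenspaces, and set
$$P=\frac{s'}{sj}\,\Pi+d^{-2}I,\qquad \Omega=\operatorname{diag}(P^{-1},I),\qquad u(x)=\sqrt{1-\beta}\,P^{1/2}x' .$$

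This design is feasible with probability tending to one:

- The contraction condition holds because $V(Ax+Bu(x))=(1-\beta)\,x'^\top Px'$.
- We have $\operatorname{Tr}(P\hat\Sigma)\le s'+d^{-2}\operatorname{Tr}\hat\Sigma$, and the last term has mean $p/d\to0$.
- We have $d^{-2}I\preceq P\preceq I$ once $j$ and $d$ are large, so $\mathcal B\subseteq\mathcal S$ and $\Omega^{-1}\preceq R$.

For a fresh $g\sim\mathcal N(0,I_d)$, the ratio $|\Pi g|^2/j$ tends to one in probability. Since $cs'/s>1$, the events
$$\{c\,w_t^\top Pw_t>(1+1/d)^2\}$$
have probability $p-o(1)$ and are independent, given the data.

In part 1, each such event forces $x_{t+1}\notin\mathcal B$. In part 2, it forces $x''_{t+2}\notin\mathcal P$, because $|x''_{t+2}|^2=(1-\beta)\,w_t^\top Pw_t$. There are respectively $T$ and $T-1$ such opportunities within the horizon. $\blacksquare$

### A.7 Proof of Proposition 3.6

Take $x_{t+1}=w_t$ and $R=2sI$. Split the $d$ coordinates into $r$ blocks of size $s$, and let $\mathcal S$ be the product of the unit $\ell_1$ balls of the blocks. Mark one coordinate in each block. For each marked coordinate $i$, let $\mu$ put mass $1/(4N)$ on each of $\pm\sqrt{2/s}\,e_i$. Put the remaining mass at the origin.

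Let $\Omega$ be diagonal, with entry $1/2$ at the marked coordinates and $1/(2s)$ elsewhere. Each block has trace at most one, so $\mathcal B\subseteq\mathcal S$. Moreover $\Omega^{-1}\preceq R$ and $\operatorname{Tr}(\Omega^{-1}\Sigma)=2r/(sN)=\psi^\star$. This proves part 1.

Now let $\mathcal B\subseteq\mathcal S$ be any centred ellipsoid. Averaging $a^\top\Omega a\le1$ over the sign vectors $a$ supported on a block shows that this block has trace at most one. At least half of its diagonal entries therefore satisfy $\Omega_{ii}<2/s$. For these, $(\Omega^{-1})_{ii}\ge1/\Omega_{ii}>s/2$, so $\pm\sqrt{2/s}\,e_i\notin\mathcal B$.

Choose the marks independently and uniformly at random. A given block is absent from the data with probability $(1-\frac1{2N})^N\ge\frac12$. On that event, its mark is uniform given the data. The exit probability, averaged over marks and data, is therefore at least
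$$r\cdot\frac12\cdot\frac12\cdot\frac1{2N}=\frac{s\psi^\star}{16}.$$
Some choice of marks attains at least this average. $\blacksquare$

## Appendix B: Proofs of Section 4

### B.1 Proof of Proposition 4.1

Apply Corollary 3.2 to the law of $\phi(w)$, with $P=Q_x$. For every $x\in\mathcal B$,
$$\int\min\{1,V(f(x,u(x),w))\}\,d\mu\le\Big(\sqrt{(1-\beta)V(x)+\psi}+\sqrt{\varepsilon_\phi}\Big)^2\le\frac{(1-\beta)V(x)+\psi}{1-\theta}+\frac{\varepsilon_\phi}\theta .$$
Lemma 2.2, whose proof applies to any nonnegative $V$, gives the claim. $\blacksquare$

### B.2 Proof of Proposition 4.2

Work on the event $Z\le N\varepsilon$ and take $k$ from (6). By homogeneity, it suffices to consider $v$ with $v^\top\Sigma v=1$. Two applications of the Cauchy–Schwarz inequality give
$$1=\int k\,(v^\top w)^2d\mu+\int(1-k)(v^\top w)^2d\mu\le\sqrt{v^\top\hat\Sigma v}+\mathsf h\sqrt\varepsilon .$$
Hence $v^\top\hat\Sigma v\ge(1-\mathsf h\sqrt\varepsilon)^2$. $\blacksquare$
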